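# CTL⁺ and CTL\* Satisfiability by Temporal Operators and Nesting Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the satisfiability problems of CTL⁺ and CTL\* by temporal operators and temporal depth. A fragment specifies the operators allowed under universal path quantifiers in negation normal form, and their duals are allowed under existential ones. We cover every nonempty set of the operators next, eventually, always, until, release, infinitely often and almost always. Depth one is NP-complete, and next alone behaves like modal logic. Every other fragment is EXPSPACE-complete or 2EXP-complete, and we determine which. These fragments reach their full complexity already in CTL⁺ at depth two, except for the set consisting of next and eventually. For that set, CTL⁺ stays in EXPSPACE at every depth, while CTL\* is EXPSPACE-complete at depth two and 2EXP-complete from depth three on.

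## 1 Introduction

**Background.** In CTL, every temporal operator has its own path quantifier. CTL⁺ lets a quantifier govern a Boolean combination of operators, and CTL\* lets it govern any LTL formula [EH85, EH86]. Satisfiability is EXP-complete for CTL. It is 2EXP-complete for CTL\* [VS85, EJ99], for CTL⁺ [JL03], and even for CTL⁺ without until [Web09]. We ask which parts of the language cause the second exponential.

Meier et al. [MMTV09] studied fragments of CTL\* obtained by omitting operators. When negation is available there, it also applies to path formulas, so $F$ brings $G$ with it under both quantifiers. Lück's study of CTL [Lüc18] distinguishes the pair $AF,EG$ from the pair $AG,EF$, and also bounds the temporal depth. He shows that depth one is NP-complete. Apart from the pure $AX$ fragment, his PSPACE and EXP lower bounds hold at depth two. He asks whether this threshold persists for CTL⁺, CTL\* and fairness operators.

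Some neighbouring problems are understood. Implication between universal CTL\* formulas is EXPSPACE-complete [KV00]. Games with LTL winning conditions are EXPSPACE-complete for positive formulas in $X$ and $F$ [AT04, MT02], and 2EXP-complete for $F$ and $G$ [ATM03]. These results do not account for nested path quantifiers of both kinds.

**Contribution.** We answer Lück's question for CTL⁺ and CTL\*, with and without the fairness operators $F^\infty=GF$ and $G^\infty=FG$. Let $T\not\subseteq\{X\}$ be the set of operators allowed under $A$, with their duals allowed under $E$. For every depth bound of at least two, and for unbounded depth, satisfiability is 2EXP-complete in the following cases:

- $T$ contains $U$ or $R$.
- $T$ contains $F$ and one of $G,F^\infty,G^\infty$.
- $T=\{X,F\}$, the logic is CTL\*, and depth three is allowed.

In all other cases it is EXPSPACE-complete.

This is not the picture for CTL shifted by one exponential. The operators $AX,AG$ already give CTL its full complexity, but the corresponding fragment of CTL\* is in EXPSPACE, even with fairness. Our upper bound here needs no restriction on existential quantifiers. It covers a logic containing CTL, existential CTL\*, and universally quantified invariants and Streett conditions, with arbitrary nesting of path quantifiers. Furthermore, unless EXPSPACE = 2EXP, the threshold at depth two fails for $\{X,F\}$, and this is the only operator set for which CTL\* is harder than CTL⁺.

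All exponential lower bounds use one memory device, which stores exponentially many bits as pending universal obligations. Its bitwise comparison of addresses under one path quantifier goes back to [VS85, JL03]. The upper bounds build on two earlier ideas: Lück's depth-first search of "balloon" models, and the observation of Alur and La Torre [AT04] that automata without long simple paths give space-efficient game algorithms. We prove the required versions of both.

Section 2 introduces the logics and a satisfiability game. Section 3 treats the operator fragments and their model sizes, and Section 4 treats depth one. Section 5 assembles the classification.

## 2 Preliminaries

### Complexity theory

Hardness refers to logspace reductions. Alternating polynomial time, exponential time and exponential space equal PSPACE, EXPSPACE and 2EXP, respectively [CKS81].

### CTL\* and its syntactical fragments

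Let $\mathrm{TL}=\{X,F,G,U,R,F^\infty,G^\infty\}$. State formulas $\varphi$ and path formulas $\psi$ are given by

$$
\begin{aligned}
\varphi&::=\top\mid\bot\mid p\mid\neg p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid A\psi\mid E\psi,\\
\psi&::=\varphi\mid\psi\wedge\psi\mid\psi\vee\psi\mid X\psi\mid F\psi\mid G\psi\mid F^\infty\psi\mid G^\infty\psi\mid\psi\,U\,\psi\mid\psi\,R\,\psi.
\end{aligned}
$$

They have the usual semantics on serial Kripke structures. The *body* of $A\psi$ or $E\psi$ is $\psi$. Its *atoms* are its maximal state subformulas, and its *operators* are the temporal operators outside the atoms.

Duality, written $\overline O$, fixes $X$ and exchanges $F$ with $G$, $U$ with $R$, and $F^\infty$ with $G^\infty$. For $T\subseteq\mathrm{TL}$, the logic $\mathcal B^*(T)$ consists of the state formulas whose universal bodies have operators in $T$ and whose existential bodies have operators in $\overline T$. In $\mathcal B^+(T)$, the arguments of temporal operators must moreover be state formulas. As in [Web09, FLL13], state formulas may occur directly in the Boolean combinations of CTL⁺. Both logics are closed under negation, so we apply $\neg,\to,\leftrightarrow$ freely to state formulas.

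The *temporal depth* is the maximal nesting of temporal operators, counted across path quantifiers. Each member of TL counts once. A subscript $k$ restricts the depth to at most $k$, and $k=\infty$ means no restriction. We delete quantifiers whose bodies have depth zero, so formulas of depth zero are propositional.

We call $G,F^\infty,G^\infty$ *persistent*. For a persistent $O$, the formula $O\alpha$ passes from a path to its suffixes, and $\overline O\beta$ passes from a suffix to the whole path. If $\alpha,\beta$ are state formulas, a path satisfying $O\alpha\wedge\overline O\beta$ contains a world satisfying $\alpha\wedge\beta$.

We use the following known results.

**Proposition 1.**

1. *CTL\* satisfiability is in 2EXP, and satisfiable formulas have models of doubly exponential size* [EJ99].
2. *An LTL formula of length $n$ can be translated in exponential time into a nondeterministic Büchi automaton with $2^{O(n)}$ states* [VW94].
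3. *Consider a finite graph game whose winner is determined by the set of positions visited infinitely often. Given a subroutine that evaluates such sets, the game can be solved in space polynomial in the number of positions* (McNaughton's algorithm [McN93]; see [HD05]).

### A satisfiability game

The following game is a variant of those in [FLL13]. Fix a formula $\varphi$, and regard different occurrences of a subformula as different. Let $n=O(|\varphi|)$ bound the lengths of $\varphi$ and of the LTL formulas derived from it below.

A *letter* is a set of state subformulas of $\varphi$ that contains neither $\bot$ nor contradicting literals, contains both arguments of each of its conjunctions, and contains some argument of each of its disjunctions. We read bodies as LTL formulas on words of letters, where an atom holds if it belongs to the current letter. Their truth is preserved when letters grow.

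**Definition 2.** In each round $t=0,1,\dots$, Eve plays a letter $a_t$, with $\varphi\in a_0$. Adam then passes or *challenges* some $E\psi\in a_t$. Eve wins if both of the following hold.

- **(A)** Whenever $A\psi\in a_t$, we have $a_ta_{t+1}\cdots\models\psi$.
- **(E)** If there is a last challenge, to $E\psi$ in round $t$, then $a_ta_{t+1}\cdots\models\psi$.

**Lemma 3.** *Eve has a winning strategy if and only if $\varphi$ is satisfiable.*

*Proof.* A winning strategy defines a tree whose branches are Adam's legal sequences of moves and whose labels are Eve's letters. Make a proposition true where it is in the label. By induction, every formula in a label is true. For $A\psi$ use (A). For $E\psi$ use (E) on the branch where Adam challenges it and then always passes.

Conversely, Eve starts along any path from the root of a model. When challenged, she changes to a witness path from her current world. We call the resulting path her *walk*. In round $t$ she plays the *full letter* $\hat a_t$, consisting of all state subformulas true at her current world. Both conditions hold. ∎

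The *bare letter* of a world consists of its true propositional subformulas only. It offers Adam no challenge.

### Types and summaries

Consider an LTL formula built from tests of the current letter by $\wedge,\vee,F,G,F^\infty,G^\infty$. Let $\Theta$ be the set of its subformulas that begin with a temporal operator. The *type* $\operatorname{tp}(x)\subseteq\Theta$ consists of those true on the word $x$.

A letter and a subset of $\Theta$ together assign a truth value to every subformula. For $\tau\subseteq\Theta$, define $\operatorname{pre}_a(\tau)$ from inner to outer formulas:

- It contains $F\alpha$ iff $F\alpha\in\tau$ or $\alpha$ is true under $a$ and $\operatorname{pre}_a(\tau)$.
- It contains $G\alpha$ iff $G\alpha\in\tau$ and $\alpha$ is true under $a$ and $\operatorname{pre}_a(\tau)$.
- It agrees with $\tau$ on formulas $F^\infty\alpha$ and $G^\infty\alpha$.

Then $\operatorname{pre}_a$ is monotone, and $\operatorname{tp}(ax)=\operatorname{pre}_a(\operatorname{tp}(x))$. Without $F$ we have $\operatorname{pre}_a(\tau)\subseteq\tau$. Without $G$ we have $\operatorname{pre}_a(\tau)\supseteq\tau$.

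A *window* is a sequence of $n+1$ consecutive letters.

**Lemma 4.** *Let $\chi$ have length at most $n$ and be built from positive and negative membership tests by $\wedge,\vee,X$ and persistent operators. Every word $u$ with $|u|>n$ has a summary $S(u)$, a subset of a fixed set of size at most $2^n$, with these properties.*

1. *$S(ua)\subseteq S(u)$, and $S(ua)$ is determined by $S(u)$ and the last window of $ua$.*
2. *The set $\{x\mid ux\models\chi\}$ is determined by $S(u)$ and the last window of $u$.*
3. *Whether $x\models\chi$ is determined by the eventual summary of its prefixes and the set of its infinitely recurring windows.*

*The summaries of words of length $n+1$, and the maps in 1 and 3, are computable in exponential time.*

*Proof.* Since $X$ commutes with all connectives of $\chi$, we can push it down to the tests. This gives an $X$-free formula on the sequence of overlapping windows.

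Let $b_0,\dots,b_s$ be the windows of $u$. Define $S(u)$ as the set of all $\tau\subseteq\Theta$ such that $\chi$ is true under $b_0$ and $\operatorname{pre}_{b_0}\cdots\operatorname{pre}_{b_s}(\tau)$. Then $ux\models\chi$ iff the sequence of remaining windows has its type in $S(u)$. This proves 2.

The set $S(u)$ is upward closed, and $S(ua)=\operatorname{pre}_{b_{s+1}}^{-1}(S(u))$. Since $\operatorname{pre}_b(\tau)\subseteq\tau$, property 1 follows.

For 3, take a suffix containing only recurring windows. By induction, each member of $\Theta$ has a constant truth value along it. Indeed, $F^\infty\alpha$ holds iff $\alpha$ holds at some recurring window, and $G\alpha$ and $G^\infty\alpha$ hold iff $\alpha$ holds at all of them. This computes the type of the suffix, which we test for membership in the eventual summary. ∎

## 3 Complexity of the temporal operator fragments

### 3.1 Row games and their encoding

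The exponential lower bounds start from a form of tiling game [Chl86].

**Definition 5.** A *row game* consists of a width $N=2^m$ with $m\ge2$ in unary, a set $\Gamma$ of tiles, some of which are *final*, sets $W_0,W_1\subseteq W$ of $2\times2$ squares of tiles, and an initial row $\rho_0=u\gamma\cdots\gamma v\in\Gamma^N$, specified by $u,\gamma,v$.

Write $\rho\to_d\rho'$ if, with $\rho'$ placed below $\rho$, all $N-1$ squares belong to $W$ and the leftmost belongs to $W_d$. If the current row $\rho$ begins with a final tile, Eve wins. Otherwise Adam chooses $d\in\{0,1\}$, and Eve must move to a row $\rho'$ with $\rho\to_d\rho'$. She loses if she cannot, and she wins infinite plays.

The game is *finite* if all plays are finite, and *short* if all plays have fewer than $N-1$ moves. It is *solitaire* if $W_0=W_1=W$ and no tile is final.

**Lemma 6.** *Deciding whether Eve wins is 2EXP-hard for finite games. It is EXPSPACE-hard both for short games and for solitaire games.*

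*Proof.* Rows represent configurations, between end markers, of an alternating machine with two options per step. Each tile also records the transition that produced its row. The squares in $W$ ensure that this record is constant along the lower row and that symbols and head change accordingly. The squares in $W_d$ also require option $d$ if the transition leaves a universal state. Final tiles record a transition into the accepting state. Rejecting configurations have no successor.

Halting exponential-space machines give finite games. Exponential-time machines give short games for sufficiently large polynomial $m$. For solitaire games, use a deterministic exponential-space machine that runs forever instead of accepting. ∎

Fix a row game. We now construct the parts common to all reductions.

**Freezing.** For a propositional formula $\alpha$, the symbol $[\alpha]$ inside a body denotes the value of $\alpha$ at the first world of the path. Thus $\theta([\alpha])$ abbreviates

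$$(\alpha\wedge\theta(1))\vee(\neg\alpha\wedge\theta(0)).$$

We expand each outermost temporal subformula separately. Each will contain a bounded number of brackets, so the expansion is linear. It changes neither the operators nor their nesting.

**Clocks and claims.** Worlds satisfying a proposition $\ell$ are *live*. Every world has a *clock* $c=(h,i)$ with $0\le h,i<N$, stored as the number $hN+i$ in bits $c_0,\dots,c_{2m-1}$. Its successor is $c^+=c+1$, except that $(N-1,N-1)^+=(2,0)$. Likewise, $h^+=h+1$, except that $(N-1)^+=2$. Hence the parity of $h$ alternates, and $h=0$ never returns.

The bits $c_r^+$ are propositional formulas of polynomial size. The least significant bit $c_0$ changes at every step, and we put

$$\mathrm{new}:=(c_0\ne[c_0]).$$

Every world also encodes a square $(t_{ef})_{e,f\in\{0,1\}}$. An *address* is a bit string $v$ encoding a triple $(h,i,\gamma)$, where $h<N$, $1\le i\le N$ and $\gamma\in\Gamma$. It belongs to *bank* $h\bmod2$. A live world with clock $(h,i)$, $i\ge1$, *claims* the four addresses

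$$(h,i+f,t_{0f})\quad\text{and}\quad(h^+,i+f,t_{1f})\qquad(f=0,1).$$

At clock $(h,0)$ it claims only $(h,1,t_{01})$.

Bank $j$ is *erased* at the clocks $(h,0)$ with $h\not\equiv j\pmod2$, and is *kept* at all other clocks. Consequently, the bank of a row is kept from the first claim about that row to the last. It is erased before the next row of the same parity is claimed.

**Memory.** Take propositions $q^j_{r,b}$ for each bank $j$, address position $r$ and bit $b$. Let $\mathrm{all}_j=\bigwedge_{r,b}q^j_{r,b}$. Depending on the fragment, one of the following formulas defines when an address $v$ of bank $j$ is *open*. Here $O$ is persistent.

$$
\begin{array}{ll}
\text{(a)}& E\bigwedge_r G\,q^j_{r,v_r}\\[3pt]
\text{(b)}& E\big(\overline O\neg\ell\wedge\bigwedge_r G\,q^j_{r,v_r}\big)\\[3pt]
\text{(c)}& E\bigwedge_r\big((\ell\wedge\mathrm{all}_j)\,U\,(\neg\ell\wedge q^j_{r,v_r})\big)\\[3pt]
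\text{(d)}& E\bigwedge_r\overline O(\neg\ell\wedge q^j_{r,v_r})
\end{array}
$$

Prepending a world to a witness path gives the following property in every structure.

**(P)** If $w\models\ell\wedge\mathrm{all}_j$, every address of bank $j$ that is open at a successor of $w$ is open at $w$. For version (d), no hypothesis on $w$ is needed.

Let $\mathrm{loc}$ state the following.

1. The world is live, and $\mathrm{all}_j$ holds for each kept bank $j$.
2. The variables $t_{ef}$ encode tiles. If $i\ge1$, their square belongs to $W$.
3. If $h=0$, the claims about row $0$ agree with $\rho_0$.
4. Every claimed address $(h',i',\gamma)$ is open, and $(h',i',\gamma')$ is not open for any $\gamma'\ne\gamma$.

By freezing the address bits, we obtain a formula of polynomial length and depth one. We also use the propositional formulas

$$\mathrm{fin}:=(i=0\wedge t_{01}\text{ is final}),\qquad \mathrm{mv}_d:=\big(i=1\to(t_{ef})\in W_d\big).$$

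Write $w\leadsto w'$ if the clock of $w'$ succeeds that of $w$ and, in each bank kept at both worlds, every address open at $w'$ is open at $w$.

**Lemma 7.** *Let $Y$ be a set of worlds satisfying $\mathrm{loc}$, including one with clock $(0,0)$. Suppose that for every $w\in Y$ with $w\not\models\mathrm{fin}$ and every $d$, there is $w'\in Y$ with $w\leadsto w'$ and $w'\models\mathrm{mv}_d$. Then Eve wins the row game.*

*Proof.* Along a $\leadsto$-chain in $Y$, claims about the same cell of the same row agree. Indeed, the later claimed address is open where it is claimed. Its bank is kept between the two worlds, so it is also open at the earlier one. Item 4 of $\mathrm{loc}$ makes the two tiles equal.

Eve maintains a chain from clock $(0,0)$ to a clock $(h,0)$. The current row is $\rho_0$ initially, and afterwards is spelled by the lower halves of the preceding $N-1$ squares. If the last world satisfies $\mathrm{fin}$, the current row begins with a final tile.

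Otherwise, given Adam's move $d$, she extends the chain by $N$ worlds satisfying $\mathrm{mv}_d$. This is possible because $\mathrm{fin}$ fails when $i\ge1$. The $N-1$ new squares with $i\ge1$ overlap consistently. Their upper halves spell the current row $\rho$, and their lower halves spell a row $\rho'$ with $\rho\to_d\rho'$. She plays $\rho'$. ∎

Conversely, a winning strategy gives a structure $\mathcal M$ whose live worlds form a tree. For each sequence of moves consistent with the strategy, there is a world with the corresponding clock $(h,0)$, claiming the first tile of the current row. Unless that tile is final, attach for each $d$ a chain of $N-1$ worlds. This chain carries the squares of Eve's answer to $d$ and leads to the next world with $i=0$. At a live world, all $q^j_{r,b}$ are true if bank $j$ is kept, and all are false otherwise.

Every live world also has *sinks* as successors. These are non-live worlds whose only outgoing edge is a self-loop. One sink is *blank*, with all $q^j_{r,b}$ false. For each claimed address $v$, of bank $j$, there is a sink where exactly the propositions $q^j_{r,v_r}$ are true among the $q$'s. We specify the clocks of sinks when they matter. Let $\mathcal M^\circ$ be $\mathcal M$ with self-loops added at all live worlds.

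**Lemma 8.** *Every live world satisfies $\mathrm{loc}$ in $\mathcal M$ for versions (a) and (c), in $\mathcal M^\circ$ for version (b), and, if the game is short, in $\mathcal M^\circ$ for version (d).*

*Proof.* Only item 4 needs an argument. Every path witnessing that an address is open ends in a sink. For (a), this is because an infinite live path in $\mathcal M$ passes erasures of both banks. For the other versions it is explicit.

Hence an address is open at $w$ iff it is claimed at $w$ or at a live descendant. In (a)–(c), its bank must also be kept all the way there. In particular, the claims of $w$ are open.

Suppose $w$ claims $(h,i,\gamma)$ and such a descendant claims $(h,i,\gamma')$. A row number cannot be reused without an intervening erasure, and is never reused in a short game. Both claims therefore concern the same row of the play. That row is already determined at $w$, so $\gamma=\gamma'$. ∎

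All formulas in the reductions below are constructible in logarithmic space.

### 3.2 The F fragment

**Theorem 9.** *$\mathrm{SAT}(\mathcal B_2^+(\{F\}))$ is EXPSPACE-hard.*

*Proof.* Take a solitaire game and use version (a). For each clock position $r$ and bits $b,b'$, put

$$\alpha_{rbb'}:=(c_0=b\wedge c_r^+=b'),\qquad\beta_{rbb'}:=(c_0\ne b\wedge c_r=b').$$

The reduction produces

$$(c=0)\wedge EG\Big(\mathrm{loc}\wedge\bigwedge_{r,b,b'}\big(AF\beta_{rbb'}\leftrightarrow(\alpha_{rbb'}\vee\beta_{rbb'})\big)\Big).$$

Suppose Eve wins. In $\mathcal M$, give each sink the successor of its parent's clock. At a live world satisfying $\alpha_{rbb'}$, all successors satisfy $\beta_{rbb'}$. At a live world satisfying neither formula, the path into the blank sink avoids $\beta_{rbb'}$. Thus any infinite live path witnesses $EG$.

Conversely, let $Y$ be the set of worlds on a witness path. If $\alpha_{rbb'}$ holds at one of them, then $AF\beta_{rbb'}$ holds there and $\beta_{rbb'}$ does not. The next world therefore satisfies $AF\beta_{rbb'}$, and hence $\alpha_{rbb'}\vee\beta_{rbb'}$. So $\alpha_{rbb'}$ persists until $\beta_{rbb'}$ holds, which eventually happens.

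Consider $w\in Y$ with clock $c$. By the above, $c_0$ eventually changes, and the first world $w'$ where it does has clock $c^+$. The worlds in between have the same successor clock as $w$, so they keep the same banks. Property (P) gives $w\leadsto w'$. In a solitaire game, $\mathrm{loc}$ implies $\mathrm{mv}_d$. Lemma 7 applies. ∎

For the upper bound, say that Eve *wins at level $k$* if she has a winning strategy in the satisfiability game against which Adam can make at most $k$ challenges. This is the game counterpart of the level of a balloon model in [Lüc18].

**Lemma 10.** *For any CTL\* formula, whether Eve wins at level $k$ is decidable in space polynomial in $k+2^n$.*

*Proof.* Condition (A) is an LTL property of length at most $n$. Let $\mathcal N$ be a Büchi automaton for it, with set of initial states $P_0$. Write $\delta(P,u)$ for the states reachable from $P$ on $u$.

Let $\mathrm{Win}(P,a,\psi,-1)$ be false. For $k\ge0$, let $\mathrm{Win}(P,a,\psi,k)$ hold iff there is a word $x$ with $x_0=a$ such that:

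1. $\mathcal N$ accepts $x$ from a state in $P$, and $x\models\psi$.
2. For all $t\ge1$ and $E\chi\in x_t$, we have $\mathrm{Win}(\delta(P,x_0\cdots x_{t-1}),x_t,\chi,k-1)$.

Suppose Eve has played $ua$ and Adam has just challenged $E\psi$. By induction on $k$, she can win with at most $k$ further challenges iff $\mathrm{Win}(\delta(P_0,u),a,\psi,k)$ holds. Here $x$ is what she plays if Adam always passes, and item 2 covers his next challenge otherwise.

Hence she wins at level $k$ iff some letter $a\ni\varphi$ satisfies $\mathrm{Win}(P_0,a,\top,k)$, as well as $\mathrm{Win}(P_0,a,\psi,k-1)$ for all $E\psi\in a$.

The words satisfying 1 and 2 are recognized by a Büchi automaton whose states have $2^{O(n)}$ bits and whose transitions can be tested by recursive calls. Savitch's algorithm decides its nonemptiness in space $2^{O(n)}$ per call. The recursion depth is at most $k+2$. ∎

The next lemma also permits outermost next operators, for use in Section 3.5.

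**Lemma 11.** *Suppose every universal body of $\varphi$ is a positive Boolean combination of path formulas with no operator other than $F$, and formulas $X\alpha$ with $\alpha$ a state formula. If $\varphi$ is satisfiable, Eve wins at level $n(2^n+2)^n$.*

*Proof.* Eve walks through a model as in Lemma 3, but plays subsets $a_t\subseteq\hat a_t$. The challenges divide the rounds into *segments*, with each challenge ending a segment.

*The strategy.* She constructs $a_t$ from the top of the syntax tree downwards. She includes $\varphi$ only in round $0$. With a conjunction or disjunction, she includes its true arguments. She includes the true atoms of a quantified formula exactly when that formula is *awake*.

An existential formula is awake if it belongs to $a_t$ or was the subject of the most recent challenge.

A universal formula $A\psi$ incurs one *debt* for each segment in which it is played, and is awake when one of its debts is. A debt is awake from the first appearance of $A\psi$ in its segment to the last round $e$ of that segment, and also in round $e+1$. In an infinite segment it remains awake forever.

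For $t\ge e+2$, define $S_t$ to consist of the sets $\tau$ of $F$-subformulas of $\psi$ with the following property. In every round $s$ of the segment with $A\psi\in a_s$, the body $\psi$ is true if its $F$-subformulas are evaluated by

$$\operatorname{pre}_{\hat a_s}\cdots\operatorname{pre}_{\hat a_{t-1}}(\tau)$$

and its other parts by $\hat a_s$ and $\hat a_{s+1}$. The set $S_t$ is upward closed, so

$$S_{t+1}=\operatorname{pre}_{\hat a_t}^{-1}(S_t)\supseteq S_t.$$

The debt is awake in round $t\ge e+2$ iff this inclusion is strict. Eve can determine this in round $t$, and it happens at most $2^n$ times.

*The strategy wins.* From a last challenge on, the played and full letters agree on the atoms of the challenged formula. This gives (E). The same argument gives (A) for debts of an infinite segment.

For a debt of a finite segment, we claim that the played letters produce the same sets $S_t$ as the full letters. While the debt is awake, the two letters agree on the relevant atoms. In any other round $t\ge e+2$, monotonicity in the letter gives

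$$S_t\subseteq\operatorname{pre}_{a_t}^{-1}(S_t)\subseteq\operatorname{pre}_{\hat a_t}^{-1}(S_t)=S_t.$$

This proves the claim by induction.

The walk satisfies $\psi$ from each of the finitely many rounds $s$ in question. Finitely many positions witness this, so $\emptyset\in S_t$ for some $t$. Then $S_t$ contains every type, including that of $a_ta_{t+1}\cdots$. Thus (A) holds for these rounds.

*The level.* Let $\#\alpha$ be the number of segments in which $\alpha$ is played. We have $\#\varphi=1$. An argument of a Boolean state formula is played only together with that formula.

An atom of $E\psi$ is played only in a segment containing $E\psi$ or in the following one. Its count is therefore at most $2\cdot\#E\psi$. An atom of $A\psi$ has count at most $(2^n+2)\cdot\#A\psi$. By induction, every count is at most $(2^n+2)^n$.

Each challenge ends a segment in which an existential formula is played. There are at most $n$ such formulas, which gives the bound. ∎

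Lemmas 3, 10 and 11 yield the following theorem, in which existential bodies are unrestricted.

**Theorem 12.** *Satisfiability of the formulas described in Lemma 11 is in EXPSPACE. This includes $\mathcal B^*(\{F\})$ and $\mathcal B^+(\{X,F\})$.*

### 3.3 The G and fairness fragments

With only a persistent operator, our memory cannot be erased. We use short games instead, and transmit the clock by a second monotone memory.

**Theorem 13.** *For every persistent $O$, $\mathrm{SAT}(\mathcal B_2^+(\{O\}))$ is EXPSPACE-hard.*

*Proof.* Take a short game and use version (d). Define

$$y_{r,b}:=\begin{cases}\neg\ell\wedge(c_r=b)&\text{if }O=G,\\ \ell\wedge(c_r=b)&\text{otherwise,}\end{cases}\qquad\mathrm{vis}(z):=\bigwedge_r\overline O\,y_{r,z_r}.$$

A clock value $z$ is *visible* where $E\,\mathrm{vis}(z)$ holds. Visibility passes from a world to its predecessors. The formula

$$\mathrm{least}:=E\,\mathrm{vis}([c])\wedge\neg E\bigvee_r\Big(c_r\wedge\overline O\,y_{r,0}\wedge\bigwedge_{r'>r}\overline O\,y_{r',[c_{r'}]}\Big)$$

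implies that the current clock is the least visible value. Put

$$
\begin{aligned}
\mathrm{step}_d&:=E\big(\overline O(\ell\wedge\mathrm{new}\wedge\mathrm{mv}_d)\wedge\mathrm{vis}([c^+])\big),\\
\mathrm{ok}&:=\ell\to\big(\mathrm{loc}\wedge\mathrm{least}\wedge(\mathrm{fin}\vee(\mathrm{step}_0\wedge\mathrm{step}_1))\big).
\end{aligned}
$$

The reduction produces $\ell\wedge(c=0)\wedge\mathrm{ok}\wedge AO\,\mathrm{ok}$. If $O=G$, we add the conjunct $AG(\ell\vee AG\neg\ell)$.

Suppose Eve wins. In $\mathcal M^\circ$, give each sink its parent's clock. Every path eventually stays at one world, and clocks never decrease. Thus $\mathrm{least}$ holds at every live world. To witness $\mathrm{step}_d$, move to the live child, choosing the one for $d$ if $i=0$. Then enter its blank sink if $O=G$, and remain at the child otherwise. By Lemma 8, $\mathrm{ok}$ holds everywhere, and the root satisfies the formula.

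Conversely, in a model let $Y$ consist of the reachable live worlds satisfying $\mathrm{ok}$. Take $w\in Y$ with clock $c$ and $w\not\models\mathrm{fin}$, and a witness path for $\mathrm{step}_d$. By persistence, this path satisfies $O\,\mathrm{ok}$. It therefore contains a world $w'\in Y$ satisfying $\mathrm{mv}_d$, with clock $c'\ne c$.

The suffix from $w'$ still satisfies $\mathrm{vis}(c^+)$. For the fairness operators, finite prefixes are irrelevant. For $O=G$, the extra conjunct makes all worlds before $w'$ live, so none of them satisfies any $y_{r,b}$. Hence $c'\le c^+$.

Also, $c'$ is visible at $w'$ and therefore at $w$. Altogether $c<c'\le c^+\le c+1$, so $c'=c^+$. Property (P) gives $w\leadsto w'$, and Lemma 7 applies. ∎

**Theorem 14.** *Satisfiability is in EXPSPACE for formulas in which every universal body either has all its operators in $\{X,G,F^\infty,G^\infty\}$ or consists of one operator applied to state formulas. This includes $\mathcal B^*(\{X,G,F^\infty,G^\infty\})$.*

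*Proof.* For the bodies of the first kind, condition (A) is the LTL formula

$$\bigwedge_{A\psi}G\big((A\psi\text{ is not in the current letter})\vee\psi\big).$$

Lemma 4 provides summaries for it.

Each remaining body needs one bit. Say that $A(\alpha\,U\,\beta)$ is *pending* after a round if it was played in that round or was pending before it, and the letter lacks $\beta$. Condition (A) requires $\alpha$ in all such rounds, and requires that the formula is infinitely often not pending. This covers $AF$ too. For $A(\alpha\,R\,\beta)$, define pending in the same way with $\alpha$ in place of $\beta$. Here (A) requires $\beta$ whenever the formula is played or was pending before the round. One further bit records whether a required formula has ever been missing.

For (E), take a complete Büchi automaton for each existential body. After a challenge, Eve must announce a run of that automaton on her letters, step by step, until the next challenge. If there is a last challenge, its run must accept. This condition implies (E). She still wins when $\varphi$ is satisfiable, because she chooses the entire witness path when challenged.

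Explore the first $n+1$ rounds exhaustively. Afterwards, a position consists of a summary $S$ and a *local part*. The local part contains the last window, the bits above, the current automaton and its state, Adam's last move, and the stage of the round. There are $2^{O(n^2)}$ local parts. By Lemma 4, the winner can be computed in exponential time from the set of positions visited infinitely often.

We compute the winning positions with summary $S$ recursively. A move that changes the summary leads to some $S'\subsetneq S$. Determine its winner by a recursive call, and redirect it to an absorbing winning or losing position. The remaining game has exponentially many positions, so Proposition 1 solves it in exponential space. The recursion depth is at most $2^n+1$. ∎

### 3.4 The X fragment

This case is essentially modal logic; compare [MMTV09, Lüc18].

**Proposition 15.** *Satisfiability of $\mathcal B_k^+(\{X\})$ and of $\mathcal B_k^*(\{X\})$ is NP-complete for finite $k$ and PSPACE-complete for $k=\infty$.*

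*Proof.* In round $t$, Eve needs only the formulas that occur under exactly $t$ next operators. The game is then decided once the round number exceeds the depth. It can be solved in alternating polynomial time. For fixed depth, a strategy has polynomial size and can be guessed and checked. The lower bounds are those of propositional logic and serial modal logic [Lad77]. ∎

### 3.5 The F X fragment

Theorem 12 covers $\mathcal B^+(\{X,F\})$. Its proof does not cover bodies such as $F(\alpha\wedge X\beta)$. There Eve may have to play $\alpha$ repeatedly without making progress, because Adam chooses the successor. Section 3.6 exploits this at depth three. At depth two, Eve can instead clear the memory after every challenge.

**Theorem 16.** *$\mathrm{SAT}(\mathcal B_2^*(\{X,F\}))$ is in EXPSPACE.*

*Proof.* By Lemmas 3 and 10, it suffices to show that Eve wins at level $2^{O(n^2)}$ whenever $\varphi$ is satisfiable.

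A finite word *guarantees* an LTL formula if all its infinite continuations satisfy it. If a positive formula in $X,F$ is true on a word, some prefix guarantees it.

*A strategy with finitely many challenges.* Fix a model. Let $a_0$ be the full letter of its root, and let $\Psi$ be the conjunction of the universal bodies in $a_0$. Eve walks through the model as in Lemma 3, but omits formulas of depth two after round $0$. She also modifies her response to challenges in rounds $t\ge1$. Let $wv_1v_2\cdots$ be her chosen witness path.

- If the letters played so far guarantee $\Psi$, she plays the bare letters of $v_1,v_2,\dots$ forever.
- Otherwise she chooses $j\ge1$ such that $v_1,\dots,v_j$ exhibit every bare letter occurring on $v_1v_2\cdots$. She plays these $j$ bare letters as a *preview*, and then resumes her walk at $v_1$.

A history ending with a completed preview is a *checkpoint*. Call this strategy $\sigma$.

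The truth of a body of depth one depends only on the first letter, the bare part of the second, and the set of bare parts that occur. The preview for a challenge changes none of these. This proves (E) when the last challenge occurs after round $0$. If it occurs in round $0$, Eve simply follows the witness.

Consider a universal formula played in a round $s\ge1$. It has depth one, and its body stays true when more bare parts occur. If there is no challenge from round $s$ on, Eve follows a path and the body holds. Otherwise consider the first such challenge. The path that follows the walk and then the chosen witness satisfies the body. The played word has the same first letter and second bare part, and it exhibits all bare parts of this path. If a preview is played, all of them appear by its end. Thus the body holds, and it is guaranteed at the next checkpoint if there is one.

It remains to check $\Psi$ when the first alternative is never used. The played word then arises from the word of the walk by inserting previews after positions $t\ge1$. Each original position keeps its letter and the bare part of its successor, and all later original positions remain. Hence every subformula of $\Psi$ of depth at most one stays true at each original position where it was true. Since positions $0$ and $1$ do not move, $\Psi$ stays true.

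So $\sigma$ wins. In each play, $\Psi$ is eventually guaranteed, and at most one challenge follows. Every play therefore has finitely many checkpoints.

*Shortening the strategy.* Call two histories *equivalent* if the same continuations are winning for Eve. At a checkpoint, all universal obligations from rounds after $0$ are guaranteed. Its equivalence class is thus determined by the following data:

- The summary for $\neg\Psi$ and the last window, by Lemma 4.
- The last challenged formula, the first two letters from that challenge on, and the set of its subformulas $G\alpha$ that have not been violated since then.

At most $n$ checkpoints of a play are too short to have a summary, and the summary changes at most $2^n$ times. So the checkpoints of any one play fall into $2^{O(n^2)}$ classes.

Eve now follows $\sigma$ on a virtual history equivalent to the real one. Whenever it reaches a checkpoint, she replaces it by a maximal equivalent checkpoint that extends it and is consistent with $\sigma$. A maximal one exists, since an infinite chain would give a $\sigma$-play with infinitely many checkpoints.

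The checkpoints she reaches are pairwise inequivalent and lie on one $\sigma$-play. There are therefore at most $2^{O(n^2)}$ of them. After the last she follows $\sigma$ and wins by equivalence. Apart from a challenge in round $0$ and a final one, every challenge leads to its own checkpoint. This gives the required level. ∎

### 3.6 Hard fragments

**Theorem 17.** *Satisfiability is 2EXP-hard for $\mathcal B_2^+(\{F,O\})$ with $O$ persistent, for $\mathcal B_2^+(\{R\})$, for $\mathcal B_2^+(\{U\})$, and for $\mathcal B_3^*(\{X,F\})$.*

*Proof.* Take a finite row game. Let $\kappa_j$ be the propositional formula saying that bank $j$ is kept at both $c$ and $c^+$. Let $\mathcal I_d$ consist of the *invariants*

$$\ell,\qquad\mathrm{new}\to\mathrm{mv}_d,\qquad\mathrm{new}\to(c_r=[c_r^+]),\qquad[\kappa_j]\to\mathrm{all}_j,$$

for all $r$ and $j$. In each case we define formulas $\mathrm{step}_d$ and $\mathrm{glob}$, and put

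$$\mathrm{ok}:=\ell\to\big(\mathrm{loc}\wedge(\mathrm{fin}\vee(\mathrm{step}_0\wedge\mathrm{step}_1))\big).$$

The reduction produces $\ell\wedge(c=0)\wedge\mathrm{ok}\wedge\mathrm{glob}$.

We use two facts. First, in $\mathcal M$ and $\mathcal M^\circ$, every live world that fails $\mathrm{fin}$ has a live child for $d$, which is its only live child if $i\ge1$. On a path beginning with these two worlds, both satisfy all invariants, and only the second satisfies $\mathrm{new}$.

Second, in any structure, suppose a path from $w$ satisfies all invariants up to and including a world $w'$ satisfying $\mathrm{new}\wedge\mathrm{ok}$. Then $w'\models\mathrm{loc}\wedge\mathrm{mv}_d$, and $w\leadsto w'$ by (P). Call such a world a *target*.

In a model, let $Y$ be the set of live worlds satisfying $\mathrm{ok}$ that are reachable from the root through live worlds. A target for $w\in Y$ again belongs to $Y$. By Lemma 7, Eve wins if every witness for $\mathrm{step}_d$ from $Y$ contains a target. In the other direction, Lemma 8 supplies $\mathrm{loc}$, so only $\mathrm{step}_d$ and $\mathrm{glob}$ need checking.

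**Case 1: $F$ and a persistent $O$.** Use version (b), with

$$\mathrm{step}_d:=E\Big(\overline O\,\mathrm{new}\wedge\bigwedge_{I\in\mathcal I_d}G\,I\Big),\qquad\mathrm{glob}:=AO\,\mathrm{ok}.$$

If Eve wins, then in $\mathcal M^\circ$ the path that moves to the child and stays there is a witness. Thus $\mathrm{ok}$ holds everywhere.

Conversely, a witness from $Y$ satisfies both $O\,\mathrm{ok}$ and $\overline O\,\mathrm{new}$, so it contains a target.

**Case 2: $R$.** Use version (c), with

$$\mathrm{step}_d:=E\bigwedge_{I\in\mathcal I_d}\big((I\wedge\neg\mathrm{new})\,U\,(I\wedge\mathrm{new})\big),\qquad\mathrm{glob}:=A(\bot\,R\,\mathrm{ok}).$$

If Eve wins, any path through the child in $\mathcal M$ is a witness, and $\mathrm{ok}$ holds everywhere.

Conversely, all until formulas on a witness are fulfilled at its first world satisfying $\mathrm{new}$. By $\mathrm{glob}$, that world is a target.

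**Case 3: $U$.** Use version (a), writing $G\alpha$ as $\bot\,R\,\alpha$, with

$$\mathrm{step}_d:=E\bigwedge_{I\in\mathcal I_d}(\mathrm{new}\,R\,I),\qquad\mathrm{glob}:=A(\mathrm{ok}\,U\,\neg\ell).$$

If Eve wins, any path through the child in $\mathcal M$ is a witness. Since the game is finite, every path reaches a sink, and $\mathrm{glob}$ holds.

Conversely, a witness from $Y$ that never satisfies $\mathrm{new}$ would extend to an entirely live path from the root, contradicting $\mathrm{glob}$. Its first world satisfying $\mathrm{new}$ is live and is reached through live worlds. That world therefore satisfies $\mathrm{ok}$ and is a target.

**Case 4: $X$ and $F$ in CTL\*.** Use version (a), with

$$
\begin{aligned}
\mathrm{step}_d&:=E\Big(X\,\mathrm{new}\wedge\bigwedge_{I\in\mathcal I_d}X\,I\ \wedge\ XX\neg\ell\ \wedge\ G(\ell\vee X\neg\ell)\Big),\\
\mathrm{glob}&:=AF(\mathrm{ok}\wedge\ell\wedge X\neg\ell).
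\end{aligned}
$$

These formulas have depths two and three. If Eve wins, the path in $\mathcal M$ through the child into its blank sink is a witness. Every path from the root has a last live world, which fulfils $\mathrm{glob}$.

Conversely, take a live path from the root to $w\in Y$ and append a witness $ww'\cdots$. The resulting path is live up to and including $w'$, and never afterwards. Only the position of $w'$ satisfies $\ell\wedge X\neg\ell$. Thus $\mathrm{glob}$ forces $w'\models\mathrm{ok}$, and $w'$ is a target. ∎

The reductions also show that the doubly exponential model bound of Proposition 1 is needed in the EXPSPACE cases as well.

**Corollary 18.** *If $T\not\subseteq\{X\}$, there are satisfiable formulas $\varphi_n\in\mathcal B_2^+(T)$ of length $n^{O(1)}$ whose models have at least $2^{2^n}$ worlds. If $T$ contains $F$, $U$ or $R$, that many distinct worlds can be forced onto one path.*

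*Proof.* Consider a chain from the proof of Lemma 7 and a world on it with clock $(h,0)$, where the current row is neither initial nor final. That world determines the row: the tile in column $i$ is the unique $\gamma$ for which $(h,i,\gamma)$ is open. Indeed, a later claim shows that this address is open, and an earlier claim excludes the others. Distinct such rows therefore give distinct worlds.

For a persistent operator, apply Theorem 13 to a machine that universally writes $2^n$ bits and later accepts. For $F$, $U$ or $R$, apply Theorem 9 or 17 to a machine that first runs through all values of a counter with $2^n$ bits. In these reductions, the chain lies on a path of the model. ∎

## 4 Flat CTL\*

At depth one, the selection argument for flat LTL and CTL [DS02, Lüc18] carries over.

**Theorem 19.** *For every $T$, satisfiability of $\mathcal B_1^+(T)$ and of $\mathcal B_1^*(T)$ is NP-complete.*

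*Proof.* Hardness is propositional. For membership, note that Eve needs only bare letters after round $0$. So $\varphi$ is satisfiable iff there is a letter $a\ni\varphi$ with the following property. For $\psi=\top$, and for each $E\psi\in a$, some word consisting of $a$ followed by bare letters satisfies $\psi$ and all universal bodies in $a$.

Each such word can be replaced by an ultimately periodic one with prefix and period of length $O(n)$. For the prefix, keep the first two positions. For each subformula with operator $F,G,U$ or $R$, also keep the first position that decides it, if there is one. For the period, choose a recurring letter witnessing each true $F^\infty\alpha$ and each false $G^\infty\alpha$, and one arbitrary recurring letter.

This preserves the initial truth value of every temporal subformula. The letter $a$ and all these words can be guessed and checked in polynomial time. ∎

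## 5 Summary and conclusion

**Theorem 20.** *Let $\emptyset\ne T\subseteq\mathrm{TL}$, let $\mathcal L$ be $\mathcal B^+$ or $\mathcal B^*$, and let $1\le k\le\infty$. Then $\mathrm{SAT}(\mathcal L_k(T))$ is complete for the class shown in the following table.*

| Operator set | Logic | $k=1$ | $k=2$ | $3\le k<\infty$ | $k=\infty$ |
|---|---|---|---|---|---|
| $T=\{X\}$ | both | NP | NP | NP | PSPACE |
| other $T\subseteq\{X,G,F^\infty,G^\infty\}$ | both | NP | EXPSPACE | EXPSPACE | EXPSPACE |
| $T=\{F\}$ | both | NP | EXPSPACE | EXPSPACE | EXPSPACE |
| $T=\{X,F\}$ | $\mathcal B^+$ | NP | EXPSPACE | EXPSPACE | EXPSPACE |
| $T=\{X,F\}$ | $\mathcal B^*$ | NP | EXPSPACE | 2EXP | 2EXP |
| all remaining $T$ | both | NP | 2EXP | 2EXP | 2EXP |

*Proof.* The column $k=1$ is Theorem 19, and the first row is Proposition 15. In the second row, $T$ contains a persistent operator, so Theorems 13 and 14 apply.

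In the next three rows, EXPSPACE-hardness is Theorem 9. The EXPSPACE upper bounds are Theorems 12 and 16, and hardness at depth three is Theorem 17.

Every remaining set contains $U$, or $R$, or both $F$ and a persistent operator. Theorem 17 gives hardness. All 2EXP upper bounds follow from Proposition 1. ∎

### Conclusion

The reductions for 2EXP combine two abilities: reusing an exponential memory, and imposing a formula repeatedly throughout a branching computation. Persistent operators provide the second, but their obligations only accumulate (Lemma 4). The operator $F$ provides the first, but forces only exponentially many changes of witness along a path (Lemma 11). Nesting $X$ inside $F$ supplies the missing ability from depth three on.

Our lower bounds use state formulas directly inside Boolean combinations of temporal operators. We have not classified the stricter syntax of CTL⁺ that forbids this, or CTL with fairness but without Boolean combinations. Another question is what happens when the operators under $A$ and under $E$ are chosen independently. Theorems 12 and 14 already give upper bounds in that setting.
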